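# A Sharp Feedback Threshold for Online Observability of Boolean Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online observability lets an experimenter look at the outputs of a Boolean control network (BCN) before each input. We ask how many of these looks, called consultations, can be spared. For an online observable BCN with $N$ states, $N/2-1$ consultations and $N(N-1)/2$ steps always determine the initial state. With one consultation less, the worst case is exponential. For large $N$ and each $1\le r\le N/2-2$, we construct a controllable BCN with a bounded number of input-nodes and one output-node for which $r$ consultations suffice but force $2^{\Omega(N)}$ steps, while $r+1$ allow $2N$ steps. Among BCNs for which $r$ consultations suffice, the worst-case time is $2^{(1+o(1))N}$ for $1\le r\le N/4$ and $2^{(1/2+o(1))N}$ for $r=N/2-2$. For BCNs given by truth tables, deciding whether $r$ consultations suffice is PSPACE-complete for $r=N/2-2$ and takes polynomial time for $r=N/2-1$.

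*Keywords:* Boolean control network, Online observability, Feedback, Lower bound, Complexity

## 1. Introduction

Kauffman (1969) described gene regulation by networks of on-off switches. Earlier, Moore (1956) had asked what can be learnt about a finite machine by feeding it inputs and watching its outputs. The observability of Boolean control networks joins these two lines of work.

### 1.1 Boolean control networks

A BCN has $\ell$ input-nodes, $m$ state-nodes and $n$ output-nodes, so it has $N=2^m$ states. Its updating rules are known. The task is to find its initial state from one run, without a reset. The difficulty is that a wrong input can send two candidates to the same state and destroy the information for good.

### 1.2 Related work: offline and online experiments

*Observability.* Type-III observability, in the numbering of Wu et al. (2019), asks for one input sequence, fixed in advance, that reveals every initial state (Cheng and Zhao, 2011). Wu et al. introduced *online observability*, in which each input may depend on all the outputs so far. They showed that it is strictly weaker than Type-III observability. Their procedure reads the output at every step.

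*Distinguishing sequences.* For automata, these two notions correspond to preset and adaptive distinguishing sequences.

1. Lee and Yannakakis (1994) showed that the existence of a preset sequence is PSPACE-complete. The existence of an adaptive one is decidable in polynomial time, and length $N(N-1)/2$ suffices.
2. Rystsov (1980) showed that the worst-case length of a preset sequence is $3^{(1+o(1))N/6}$.
3. If the initial state is promised to lie in a given subset, the worst-case preset length is $2^{(1+o(1))N}$ (Sokolovskii, 1971; Panteleev, 2015).

These are the results closest to ours. We borrow from their lower bounds the idea of forcing a long computation by making every wrong input merge two states. We also use Panteleev's method for shortening words.

*Rounds of adaptivity.* Counting rounds of feedback is standard elsewhere, for example in property testing (Canonne and Gur, 2018) and causal discovery (Choo and Shiragur, 2023). An experimenter who chooses when to look next is a self-triggered controller (Heemels et al., 2012). We know of no earlier bounds of this kind for determining the initial state of a BCN or an automaton.

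### 1.3 Our contribution

We determine how far the feedback in the procedure of Wu et al. can be reduced. Let $T_r(N)$ be the worst-case number of steps needed with $r$ consultations, over all $N$-state BCNs for which $r$ consultations suffice. We prove the last four rows of the following table.

| Consultations | $T_r(N)$ |
|---|---|
| $r=0$ | at most $3^{(1+o(1))N/6}$ (Rystsov, 1980) |
| $1\le r\le N/4$ | $2^{(1+o(1))N}$ |
| $N/4<r\le N/2-2$ | between $2^{3N/2-2r-o(N)}$ and $2^{N+o(N)}$ |
| $r=N/2-o(N)$ and $r\le N/2-2$ | $2^{(1/2+o(1))N}$ |
| $r\ge N/2-1$ | at most $N(N-1)/2$ |

The function is not monotone in $r$, because a larger budget admits more networks. The main result is the lower bound, Theorem 2. The exponential gap previously known between no feedback and full feedback persists until the last consultation that can ever be necessary. The complexity of the decision problem changes at the same point (Theorem 3).

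Section 2 fixes notation. Section 3 defines $r$-round observability and shows that $N/2-1$ consultations suffice. Section 4 gives the lower bounds, Section 5 the exponential upper bounds, and Section 6 the conclusions. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1 Boolean control networks

Write $\mathcal I=\{0,1\}^\ell$, $\mathcal S=\{0,1\}^m$ and $\mathcal O=\{0,1\}^n$. A BCN evolves by
$$\mathsf s(t+1)=\sigma(\mathsf i(t),\mathsf s(t)),\qquad \mathsf o(t)=\rho(\mathsf s(t)).$$
The maps $\sigma$ and $\rho$ are arbitrary. We may therefore name states and inputs freely, and repeat an input to bring their number to a power of two.

A BCN is *controllable* if every state can be reached from every state. The *log* at time $t$ is $\mathsf o(0)\ldots\mathsf o(t)$. An input *merges* two states if it sends them to the same state. Two runs that are merged while they have the same log can never be told apart.

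A BCN is *online observable* if there is a finite decision tree that chooses each input from the current log and produces different final logs from different initial states. This restates the recursive definition of Wu et al., whose function $\Gamma$ is the least depth of such a tree.

### 2.2 Two known results

**Fact 1** (Lee and Yannakakis, 1994). Whether an $N$-state Mealy machine has an adaptive distinguishing sequence is decidable in polynomial time. If it has one, it has one of length at most $N(N-1)/2$.

To apply this to a BCN, let the input $\mathsf i$ in state $\mathsf s$ emit $\rho(\sigma(\mathsf i,\mathsf s))$. Add an idle input that keeps the state and emits $\rho(\mathsf s)$. Prefixing an idle step turns a decision tree for the BCN into an adaptive distinguishing sequence, and deleting idle steps does the converse. So both statements of Fact 1 hold for online observability.

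**Fact 2** (Babai, 2006; see Panteleev, 2015, equation (4)). There is a function $\Delta(N)=e^{(1+o(1))\sqrt{N\ln N}}$ with the following property. In a group of permutations of at most $N$ points, every element is a product of at most $\Delta(N)$ members of any given generating set, without inverses.

## 3. The $r$-round observability of BCNs

**Definition 1 (Experiment).** A *$0$-experiment* is a finite input word, possibly empty. For $r\ge1$, an *$r$-experiment* is either a $0$-experiment or an input word followed by a *consultation*. At the consultation the experimenter reads the whole log so far and, depending on it, continues with an $(r-1)$-experiment.

The words are called *batches*. The *length* of an experiment is the largest number of inputs applied in a run. An experiment is *successful* if different initial states give different final logs. Reading the final log does not count as a consultation.

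**Definition 2 ($r$-round observability).** A BCN is *$r$-round observable* if it has a successful $r$-experiment. We let $T_r(N)$ be the maximum, over all such BCNs with $N$ states, of the least length of a successful $r$-experiment.

Thus $0$-round observability is Type-III observability. Online observability is $r$-round observability for some $r$.

**Example 1.** Let $N\ge4$. The states are the pairs $(x,b)$ with $0\le x<N/2$ and $b\in\{0,1\}$, and the output is $1$ exactly when $x=0$.

- Input $0$ sends $(x,b)$ to $(x-1,b)$ for $x\ge1$, and sends $(0,b)$ to $(0,0)$.
- Input $1$ fixes $(0,0)$ and sends every other state to $(1,0)$.

Applying input $0$ until the output is $1$, and then input $1$, determines the initial state. At each time $t\le N/2-2$, the log $0\ldots00$ requires input $0$ and the log $0\ldots01$ requires input $1$, since the other choice merges two candidates. These logs differ only at time $t$. Hence $N/2-1$ consultations are necessary.

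To see that no BCN needs more, fix a decision tree $\mathcal T$ of depth at most $N(N-1)/2$, given by Fact 1. A *class of time $t$* is the set of all initial states that give a particular log at time $t$ under $\mathcal T$. With $\mathcal S$ as an extra root, the classes form a tree whose leaves are singletons. For each non-root class with at least two states, $\mathcal T$ prescribes an input.

Let $S$ be a set known to contain the present state, and count time from the present. Call a class *live* if it contains at least two states of $S$. The experiment $\mathrm{Lazy}(S)$ works as follows.

- **Step 1.** Make the root the current class.
- **Step 2.** If the current class has no live child, stop. If it has exactly one, select it.
- **Step 3.** If it has two or more, consult. Select the live child whose log was observed, and stop if there is none.
- **Step 4.** Make the selected child current, apply its input, and go to Step 2.

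Let $\kappa(S)$ be the largest number of consultations in a run of $\mathrm{Lazy}(S)$.

**Lemma 1.** *$\mathrm{Lazy}(S)$ tells the states of $S$ apart within $N(N-1)/2$ steps. If a run makes $j\ge1$ consultations, there are $j+1$ pairwise disjoint live classes, each a child of a class that is current in this run.*

**Theorem 1.** *Every online observable BCN has a successful $(N/2-1)$-experiment of length at most $N(N-1)/2$. For $N\ge4$, the number $N/2-1$ cannot be lowered.*

## 4. Lower bounds for $r$-round observability

We build a BCN in which consultations can be saved only by winning a long one-player game. The obstacle is that the experimenter may spend consultations to remove pieces from the game, which would make it short.

**Definition 3 (Game).** A *board* is a finite set $W$ partitioned into $Q$ *singles* and $P$ *couples*, of sizes one and two. A subset is *whole* if it is a union of singles and couples. A *move* is an injection $\gamma$ from a whole subset of $W$ into $W$ that sends singles to singles and couples to couples.

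A *game* $G$ consists of a board, a set of moves and two whole sets $X,Y$, where $X$ contains at least one couple. A move $\gamma$ is *legal* at a set $Z$ if it is defined on all of $Z$, and it then leads to $\gamma(Z)$. A *winning play* is a sequence of legal moves that leads from $X$ to a subset of $Y$. Its least length is $L(G)$, and $L(G)=\infty$ if there is none.

**Definition 4 (Network of a game).** Let $K\ge1$ and $a\ge0$ be integers such that at least $2a$ singles lie outside $X$. The network $\mathcal B(G,K,a)$ has $N=2+4K+2P+Q$ states:

- the *exit* $E=\{e_0,e_1\}$;
- the *buffer* $F$, with rows $\{f_{j,0},f_{j,1}\}$ for $1\le j\le K$;
- the *reserve* $R$, with rows $\{v_{j,0},v_{j,1}\}$ for $1\le j\le K$;
- the board $W$.

The output is $1$ on $E$ and $0$ elsewhere.

A *queue* consists of two lists of states, called lanes $0$ and $1$. Its $j$-th row consists of their $j$-th entries. *Shifting* lane $i$ sends its first entry to $e_i$ and every other entry to its predecessor. The buffer is a queue with lanes $(f_{j,0})_j$ and $(f_{j,1})_j$, and we use three more:

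- The *couple queue* lists all couples of $W$, one per row.
- The *single queue* lists all singles of $W$ in lane $0$.
- The *clearing queue* lists $W\setminus X$. Its couples come first, one per row. Then come $a$ rows of two singles each, and then the remaining singles in lane $0$.

The inputs are listed below. **Every transition not listed goes to $f_{1,0}$.**

| Input | Transitions |
|---|---|
| read | fixes $e_0$ |
| pop | shifts both lanes of $F$; fixes $R\cup W$ |
| clear | shifts both lanes of the clearing queue; fixes $R\cup X$ |
| load | sends each $v_{j,i}$ to $f_{j,i}$; fixes $X$ |
| move$_\gamma$ | acts as $\gamma$ on its domain; fixes $F$ |
| claim | shifts lane $1$ of $F$; fixes lane $0$ of $F$ and $Y$ |
| flush$_1$ | shifts the single queue; fixes the couples of $W$ |
| flush$_2$ | shifts both lanes of the couple queue; fixes the singles of $W$ |

Here "fixes" means pointwise. Two further inputs provide controllability. Arrange $E$, the rows of $F$ and $R$, and the singles and couples of $W$ in a cycle of ordered blocks. The input tour$_0$ sends all states of a block to the first state of the next block, and tour$_1$ sends them to its last state.

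As in Example 1, two candidates that reach the exit together normally cost a consultation, while a candidate that arrives alone costs nothing. The reserve can leave only through the buffer. Popping it costs $K$ consultations. The input claim releases it one state at a time, but only after the game is won. Until the reserve has left the buffer, no piece of the game can be removed.

**Lemma 2.** *Put $r_0=K+P+a$. The network $\mathcal B(G,K,a)$ is controllable and has the following properties.*

1. *It has a successful $(r_0+K)$-experiment of length at most $2N$.*
2. *If $L(G)<\infty$, it is $r_0$-round observable.*
3. *It is not $(r_0-1)$-round observable.*
4. *Every successful $(r_0+K-1)$-experiment has length at least $L(G)$. In particular, none exists if $L(G)=\infty$.*

*If $K=P=1$, $a=0$ and pop is changed so that it also fixes $E$, the same statements hold with $r_0=1$.*

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is a constant $b$ with the following property. Every board with $P\ge1$ and $P+Q$ large enough carries a game with at most $b$ moves, in which $X$ contains at most $Q/2$ singles and*
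$$2^{(1-\varepsilon)(P+Q)}\le L(G)<\infty .$$

These two lemmas give our main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is an $\ell$ such that the following holds for all large $N=2^m$ and all $1\le r\le N/2-2$. There is a controllable BCN with $\ell$ input-nodes, $m$ state-nodes and one output-node such that*

1. *it is $r$-round observable but not $(r-1)$-round observable;*
2. *every successful $r$-experiment has length at least $2^{(1-\varepsilon)\min\{N,\;3N/2-2r\}}$;*
3. *some successful $(r+1)$-experiment has length at most $2N$.*

Together with Example 1, this shows that the levels $r=0,1,\ldots,N/2-1$ between Type-III and online observability are all different for large $N$. A single network can also remain slow over a long range of budgets.

**Corollary 1.** *For the same $\ell$ and all large $N$, there is a $(3N/8-1)$-round observable BCN with $\ell$ input-nodes and one output-node whose successful $(N/2-2)$-experiments all have length at least $2^{(1-\varepsilon)N/4}$.*

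Replacing the game by a computation gives the threshold for the decision problem.

**Theorem 3.** *Let $r(N)$ be computable in time polynomial in $N$, with $1\le r(N)\le N/2-2$ for $N\ge8$. Deciding whether a BCN given by its truth tables is $r(N)$-round observable is PSPACE-complete. This holds even for controllable, online observable BCNs with one output-node. For $r(N)=N/2-1$ the problem is decidable in polynomial time.*

## 5. Upper bounds for $r$-round observability

The first lemma adapts the argument of Panteleev (2015, Lemmas 4 and 5 and Theorem 2), counting only the sets that actually occur.

**Lemma 4.** *Suppose that the images of a set $U\subseteq\mathcal S$ under the prefixes of a word $w$ take at most $M$ values. Then there is a word $w'$ of length at most $2N(\Delta(N)+1)M$ that acts on $U$ as $w$ does, and that gives different logs from two states of $U$ whenever $w$ does.*

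The trivial bound is $M\le2^N$. Near the threshold we can halve the exponent. If Lazy is not already within budget, the states are essentially grouped in pairs, and any candidate set that breaks many pairs is cheap to resolve.

**Lemma 5.** *Let $r=N/2-d\ge0$ and suppose that $\kappa(\mathcal S)>r$. There is a family $\Pi$ of disjoint two-element sets of states such that every $S\subseteq\mathcal S$ satisfies*
$$\kappa(S)\le\pi(S)+3d,$$
*where $\pi(S)$ is the number of members of $\Pi$ contained in $S$.*

**Theorem 4.** *Uniformly for $0\le r\le N/2-2$, and with $d=N/2-r$,*
$$T_r(N)\le 2^{o(N)}\min\Big\{2^N,\;2^{N/2}\sum_{i\le 8d}\binom Ni\Big\}.$$

The sum is $2^{o(N)}$ when $d=o(N)$. So Theorems 1, 2 and 4 give the last four rows of the table in Section 1.3.

## 6. Conclusions

The feedback used by online observability can always be reduced to $N/2-1$ consultations in quadratic time. Any smaller positive budget can force exponential time, even on networks for which that budget is enough.

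We have not determined the exponent of $T_r(N)$ when $r/N$ tends to a constant strictly between $1/4$ and $1/2$. Also, the networks in our lower bounds are not Type-III observable. We do not know whether Type-III observable networks always admit polynomial-length experiments with $o(N)$ consultations.

## Appendix A. Proof

### A.1 Proof of Lemma 1 and Theorem 1

By induction on $t$, if the starting state lies in a live class of time $t$, then this class becomes current and its input is applied. Hence two states of $S$ receive the inputs of $\mathcal T$ as long as they share a class, and their logs differ when $\mathcal T$ separates them. The current classes form a chain descending from the root, which bounds the length.

Suppose that a run makes $j\ge1$ consultations. At each of the first $j-1$, take a live child that is not selected. At the last, take two live children. These $j+1$ classes are pairwise disjoint, which proves Lemma 1.

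For $S=\mathcal S$ we get $2(j+1)\le N$. This and Example 1 prove Theorem 1. ∎

### A.2 Proof of Lemma 2

The two tour inputs reach every state from every state, so the network is controllable.

Let $k\ge1$ be the number of couples in $X$. The clearing queue has $q=P-k+a$ rows with two entries, so $r_0=K+q+k$. A run *arrives* at time $t$ if its first output $1$ occurs at time $t$. A *pair arrives* if two runs arrive at the same time.

**Parts 3 and 4.** Fix a successful experiment. Its *zero branch* is the sequence of inputs and consultations produced when every consultation returns only zeros. Let $H_t$ be the set of states at time $t$ of the runs whose log is still all zero. While $|H_t|\ge2$, the zero branch must continue, and its input at time $t$ must be injective on $H_t$. In particular, an arriving pair occupies $e_0$ and $e_1$.

*Claim. If a pair arrives at time $t$ and $|H_t|\ge2$, the zero branch consults at time $t$.*

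Otherwise the pair receives the same input as $H_t$, because all earlier consultations returned zeros for it too. But read is constant on $H_t$, and every other input merges $e_0$ and $e_1$. This proves the claim.

A pair arrives at time $0$, and $H_0=F\cup R\cup W$. This forces one consultation. We now follow $H_t$ through three phases.

*Phase I lasts until the first load.* We show inductively that $H_t$ consists of $R$, $X$, the first $j\ge0$ rows of $F$, and a subset $A$ of $W\setminus X$.

Every input other than pop, clear and load merges a row of $R$. If $j\ge1$, then clear and load merge the first row of $F$. If $A\ne\emptyset$, then load merges any state of $A$ with $v_{1,0}$. The inputs that remain preserve the stated form until load is applied.

The experiment cannot stop in this phase. So load is eventually applied, with $j=0$ and $A=\emptyset$. Only pop changes $j$, and only clear changes $A$. Therefore $K$ pops and $q$ clears have each made a pair arrive while $R\subseteq H_t$. This forces $K+q$ more consultations. After load, $H_t=X\cup F$.

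*Phase II lasts until claim is applied or the buffer contains no state of $H_t$.* We show inductively that $H_t$ consists of the first $j\ge1$ rows of $F$ and a set $Z$ reached from $X$ by legal moves.

Every input other than pop, claim and the moves merges the first row of $F$. The input pop lowers $j$ and fixes $Z$. Both move$_\gamma$ and claim fix $f_{1,0}\in H_t$, and they send every unlisted state to $f_{1,0}$. Hence move$_\gamma$ can be applied only if $\gamma$ is legal at $Z$, and claim only if $Z\subseteq Y$.

The experiment cannot stop in this phase either, so one of two things happens.

- The input claim is applied. Then the moves made so far form a winning play, and the length is at least $L(G)$.
- The buffer is emptied by $K$ pops. Each makes a pair arrive while the couples of $Z$ remain in $H_t$. This forces $K$ more consultations.

*Phase III is the rest of the branch.* By the table, each input maps a couple of $W$ onto a couple of $W$, maps it onto $E$, or merges it. For clear, this uses the fact that the couples come first in its queue.

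So each of the $k$ couples of $Z$ remains a couple inside $H_t$ until it arrives as a pair. All of them must arrive before the zero branch ends, and they arrive at different times. At each of these arrivals except the last, another couple is still in $H_t$. This forces $k-1$ more consultations.

All the consultations counted occur at different times, and any run whose log is still zero at the last of them sees them all. Their number is at least $1+K+q+(k-1)=r_0$. It is at least $r_0+K$ unless the branch contains a winning play. This proves parts 3 and 4.

**Parts 1 and 2.** Let $w$ be a winning play, and let $p$ be the length of lane $0$ of the clearing queue. Use the zero branch
$$\text{pop}^K\;\text{clear}^{p}\;\text{load}\;\;w\;\text{claim}^K\;\;\text{pop}^K\;\text{flush}_1^{Q}\;\text{flush}_2^{y}\;\text{read},$$
where $y$ is the number of shifts that brings the last remaining couple to the exit.

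Consult at every arrival of a pair except the last. If the log is all zero, continue. If its first $1$ is at the present time, apply read and stop. Otherwise stop.

Every input on this branch is injective on $H_t$, and every run arrives. Runs that arrive at different times have different logs. Two runs that arrive together receive read next, which separates them. So the experiment is successful.

During $\text{claim}^K\,\text{pop}^K\,\text{flush}_1^Q$, runs arrive one at a time. Pairs therefore arrive exactly $1+K+q+k$ times, and there are $r_0$ consultations. This proves part 2.

For part 1, omit $w\,\text{claim}^K$. Then $K$ more pairs arrive, and the length is at most $2K+2|W|+2\le2N$.

**The modified network.** Here $q=0$ and $K=k=1$. In the two experiments just described, skip the consultation at time $0$. After the first pop, both pairs that have arrived are at the exit. Consult then, and apply read and stop if the log contains a $1$. This saves one consultation and gives parts 1 and 2 with $r_0=1$.

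For parts 3 and 4, the analysis of $H_t$ is unchanged, but an arrived pair may now wait at the exit while pop is applied. The argument of the claim shows that a consultation must occur between its arrival and the next input other than pop, provided $H_t$ contains a couple at the arrival. Such an input must come, because pop fixes that couple.

The pair of time $0$ thus forces a consultation no later than the time of load. If Phase II ends without claim, the pair popped from the buffer forces a second, later one. ∎

### A.3 Proof of Lemma 3

Choose a constant $c\ge4$ with
$$\frac{2^{c-4}}{(2c+1)^2}-1\ge2^{(1-\varepsilon/2)c}.$$
Set aside one couple, the *anchor*. It belongs to $X$ and $Y$ and is fixed by every move.

Define $h$ by $h+2=\lfloor(P+Q-1)/c\rfloor$. Form $h+2$ disjoint *cells* of identical shape, each with $c_1$ singles and $c_2$ couples, where
$$c_1=2\Big\lfloor\frac{Q}{2(h+2)}\Big\rfloor,\qquad c_2=2\Big\lfloor\frac{P-1}{2(h+2)}\Big\rfloor .$$
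Then $c-4\le c_1+c_2\le2c$. The rest of the board is unused.

A *value* of a cell is a subset consisting of half of its singles and half of its couples. The number of values is $D=\binom{c_1}{c_1/2}\binom{c_2}{c_2/2}$, and
$$\frac{2^{c-4}}{(2c+1)^2}\le D\le4^c.$$
Name the values $0,\ldots,D-2$, called *digits*, and $\#$. One cell holds a carry, $0$ or $1$. The others are numbered $0,\ldots,h$.

There is one move for each of the following $2D-1$ rules $(\beta,x)\to(\beta',x')$:

- $(0,x)\to(0,x)$ for every digit $x$;
- $(1,x)\to(0,x+1)$ for every digit $x<D-2$;
- $(1,D-2)\to(1,0)$;
- $(0,\#)\to(1,\#)$.

The move sends value $\beta$ of the carry cell onto value $\beta'$. It sends value $x$ of cell $0$ onto value $x'$ of cell $h$. It copies all of cell $i$ onto cell $i-1$ for $1\le i\le h$. Apart from the anchor, it is defined nowhere else.

Besides the anchor, $X$ consists of carry $1$, the digit $0$ in each of the cells $0,\ldots,h-1$, and $\#$ in cell $h$. It contains at most $Q/2$ singles. Besides the anchor, $Y$ consists of carry $1$, the value $\#$ in cell $0$, and all of the cells $1,\ldots,h$.

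No value contains another, so at most one move is legal at each stage. Each block of $h+1$ moves adds one to an $h$-digit counter in base $D-1$. The play continues until the counter overflows, and exactly then it reaches a subset of $Y$. Hence $L(G)$ is finite, and
$$L(G)\ge(D-1)^h\ge2^{(1-\varepsilon/2)(P+Q-1-3c)}\ge2^{(1-\varepsilon)(P+Q)}$$
for large $P+Q$. Take $b=2\cdot4^c$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

Take $K=1$ and
$$P=\max\{1,\;2r-N/2+1\},\qquad Q=N-6-2P. \tag{1}$$
For $N\ge8$ and $r\le N/2-2$ we have $Q\ge0$ and
$$P+Q=\min\{N,\;3N/2-2r\}-7\ge N/2-3.$$

If $r\ge2$, put $a=r-1-P$. Then $a\ge0$ because $2\le r\le N/2-2$, and $4a\le Q$ because $P\ge2r-N/2+1$. So in any game in which $X$ contains at most $Q/2$ singles, at least $2a$ singles lie outside $X$. The network $\mathcal B(G,1,a)$ then has $N$ states and $r_0=r$. If $r=1$, then $P=1$, and we use the modified network of Lemma 2.

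Take the game of Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$. The network has at most $b+9$ inputs, so $\ell$ depends only on $\varepsilon$. For large $N$, Lemma 2 gives all three assertions of Theorem 2.

For Corollary 1, take $K=N/8$, $P=N/4-1$ and $Q=a=0$. Then $r_0=3N/8-1$ and $r_0+K-1=N/2-2$, and Lemmas 2 and 3 apply in the same way. ∎

### A.5 Proof of Theorem 3

For $r=N/2-1$, the problem is online observability by Theorem 1, and Fact 1 applies.

*Membership in PSPACE.* To test whether a set of possible present states can be resolved with $r$ consultations, guess a batch one input at a time. Store only the current state of each candidate and the partition of the candidates by logs. Reject if two candidates in one block merge. At the end of the batch, accept if all blocks are singletons. Otherwise reject if $r=0$, and test each block recursively with $r-1$ consultations if $r\ge1$. The recursion has depth at most $N$, so this takes nondeterministic polynomial space. Savitch's theorem gives membership in PSPACE.

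*Hardness.* Take a deterministic polynomial-space Turing machine for a PSPACE-complete language, and an input word. Create a *position* $(i,x)$ for each tape cell $i$ and symbol $x$. Create a position $(i,z)$ for each tape cell $i$ and control state $z$. Let $n_0$ be the number of positions.

Choose a power of two $N=O(n_0)$ with $N/4-2\ge2n_0$, and define $P,Q$ by (1) with $r=r(N)$. Set aside an anchor couple as in A.3. Since $P-1+Q\ge N/2-4$, at least $2n_0$ singles or at least $2n_0$ other couples are available. Represent all positions by blocks of that kind.

Consider an instruction that, at cell $i$ in state $z$ reading $x$, writes $x'$ and goes to cell $i'$ in state $z'$. Its move sends $(i,x)$ to $(i,x')$ and $(i,z)$ to $(i',z')$. It fixes the anchor and all symbol positions of the other tape cells, and is undefined elsewhere.

Let $X$ consist of the anchor and the initial configuration. Let $Y$ consist of the anchor, all symbol positions, and the positions with an accepting control state. Legal plays simulate the machine, so $L(G)<\infty$ exactly when it accepts. Moreover, $X$ contains at most $Q/2$ singles.

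Form the network as in A.4. Its truth tables can be written in polynomial time. By Lemma 2 it is controllable and online observable, and it is $r$-round observable exactly when the machine accepts. ∎

### A.6 Proof of Lemma 4

Write $\Delta=\Delta(N)$. We first find a word of length at most $(2\Delta+2)M$ that acts on $U$ as $w$ does, ignoring the logs.

The successive images of $U$ form a walk in a directed graph with at most $M$ vertices, whose edges are the steps of the walk. The walk passes through the strongly connected components one after another.

Consider a component with $M'$ vertices, entered at $A$ and left at $B$. Its vertices are sets of equal size, so its edges act as bijections. For each of its vertices $V$, fix shortest paths $\alpha_V$ from $A$ to $V$ and $\beta_V$ from $V$ to $A$. Compose maps from left to right.

The closed walks $\alpha_V\beta_V$ and $\alpha_Vx\beta_{V'}$, where $x$ is an edge from $V$ to $V'$ in the component, have length less than $2M'$. They generate a group of permutations of $A$ that contains
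$$\alpha_Vx\,\alpha_{V'}^{-1}=(\alpha_Vx\beta_{V'})(\alpha_{V'}\beta_{V'})^{-1}.$$
Let $f:A\to B$ be the action of the walk inside the component. Multiplying these elements along the walk shows that $f\alpha_B^{-1}$ lies in the group. By Fact 2, $f$ is realised by a word of length at most $(2\Delta+1)M'$. Summing over the components and adding the steps between them gives $(2\Delta+2)M$.

Now cut $w$ at the times when the partition of $U$ by logs becomes finer. There are at most $N$ pieces. Shorten each piece as above, preserving its action on the current image of $U$. Every run passes through the same states at the cuts as before, so every separation made by $w$ is still made. ∎

### A.7 Proof of Lemma 5

By Lemma 1 with $S=\mathcal S$, there are $r$ pairwise disjoint classes, each with at least two states, whose parents lie on one chain descending from the root. At most $N-2r=2d$ of them have three or more states. Let $\Pi$ consist of the others. The set $V$ of states not covered by $\Pi$ has size at most $N-2(r-2d)=6d$.

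Any two classes are nested or disjoint. So a class with at least two states either lies in $V$, equals a member of $\Pi$, or strictly contains a member of $\Pi$. In the last case it lies on the chain.

Now fix $S$, and take any family of pairwise disjoint classes that are live for $S$. At most one lies on the chain, at most $3d$ lie in $V$, and at most $\pi(S)$ are members of $\Pi$. If $\kappa(S)\ge1$, Lemma 1 gives $\kappa(S)+1\le1+3d+\pi(S)$. If $\kappa(S)=0$, there is nothing to prove. ∎

### A.8 Proof of Theorem 4

Take a successful $r$-experiment. Any batch can be replaced by the word given by Lemma 4, where $U$ is the set of possible states at the start of the batch. The new log determines the old one and the final states are unchanged, so the experiment can continue as before. A run has at most $r+1\le N$ batches. Taking $M=2^N$ gives the first bound.

For the second bound we may assume that $\kappa(\mathcal S)>r$, since otherwise $\mathrm{Lazy}(\mathcal S)$ suffices. Let $\Pi$ be given by Lemma 5. We modify the experiment twice before shortening it.

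First, remove useless consultations. At a consultation, the logs split the remaining candidates into blocks. Singleton blocks are already identified, and we stop on them. If at most one block has two or more candidates, drop the consultation and append the continuation for that block, if there is one. After all such changes, every consultation separates two blocks of size at least two. Hence, for a batch issued after $j$ consultations, the set $C$ of candidates has size at most $N-2j$.

Second, switch to Lazy as soon as the budget allows. At any moment of this batch, the logs split $C$ into blocks. Let $S_1,S_2,\ldots$ be their sets of current states. No two candidates in one block have merged, so the block and the current state determine the initial state. At the first moment, if any, when
$$j+1+\max_i\kappa(S_i)\le r,$$
end the batch, consult, and run $\mathrm{Lazy}(S_i)$ for the block observed. The result is still a successful $r$-experiment.

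At every earlier moment, and at every moment of a batch that is not ended in this way, some $S_i$ has $\kappa(S_i)\ge r-j$. By Lemma 5, the image $\bigcup_iS_i$ of $C$ then contains at least $r-j-3d$ members of $\Pi$. Its size is at most $N-2j$, so the number of its other states is at most
$$N-2j-2(r-j-3d)=8d .$$
Thus, except possibly for the last one, every image of $C$ during the batch is a union of members of $\Pi$ and at most $8d$ further states. Lemma 4 applies to the batch with
$$M=1+2^{N/2}\sum_{i\le8d}\binom Ni .$$
A run has at most $N$ such batches, followed by at most $N(N-1)/2$ steps of Lazy. Since $\Delta(N)=2^{o(N)}$, the second bound follows. ∎
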